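\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{An elementary proof of the range-capture bound\\ for degree-stratified randomized projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degree-stratified randomized projection approximates the eigenspace needed for spectral clustering by means of a block-diagonal Gaussian test matrix. Eom, Hwang, Kim, and Jang bounded its error by combining a structural matrix inequality with tail estimates for the extreme singular values of Gaussian matrices. We prove their theorem by one moment computation. We approximate a single target vector explicitly, stratum by stratum, and then average over that vector. The only facts needed about Gaussian variables are rotational invariance and the chi-square moments. No singular value estimate, concentration inequality, net, or union bound is used. The proof also gives more: under a weaker hypothesis, the constant drops from $5$ to $4$, and the failure probability drops from $2s\,e^{-t^2/2}$ to $2^{-t^2}$, whatever the number $s$ of strata.
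\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Spectral clustering groups the nodes of a graph according to their coordinates in a few leading eigenvectors of a graph operator \cite{luxburg}. On a large graph, these eigenvectors can be approximated cheaply by a randomized range finder, which applies a power of the operator to a thin random test matrix \cite{hmt}. The quality of the result is measured by the largest principal angle between the target eigenspace and the sampled range.

For a dense Gaussian test matrix, this angle has been studied from several sides: through structural inequalities \cite{saibaba}, through computable prior and posterior bounds \cite{dmn}, and through its exact distribution \cite{wt}. Block-diagonal sketches with unequal block sizes have been analyzed for matrix multiplication and ridge regression \cite{sdr}. Eom, Hwang, Kim, and Jang \cite{ehkj} brought such sketches to spectral clustering. Their \emph{degree-stratified randomized projection} (DS-RP) sorts the nodes into strata by degree and sketches each stratum separately. Their main theorem bounds the angle in terms of one number, $\Phi$, which describes how the sketch dimension is shared among the strata.

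The proof in \cite{ehkj}, the only earlier one known to us, follows the pattern of \cite{hmt,saibaba}. It bounds the angle by the quotient of a largest and a smallest singular value, rescales the blocks, and controls both singular values on every stratum. The last step invokes the Davidson--Szarek estimates \cite{ds}, which rest on the Slepian--Gordon comparison inequalities and on Gaussian concentration. Yet the error is just the norm of a matrix with few columns. One may therefore ask whether it suffices to test this matrix on one vector at a time.

We show that it does, with no loss in the constants. The paper provides the following.
\begin{itemize}
\item We construct an explicit approximation of a given target vector in the sampled range. Its error is bounded by a weighted sum of scalar random variables, one for each stratum.
\item We deduce the main theorem of \cite{ehkj} from one moment of this sum. The resulting bound has a smaller constant, and its failure probability does not grow with the number of strata.
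\item We carry the improved bound over to the Ritz vectors and the spectral embedding.
\end{itemize}

The ingredients have precedents. Estimating a norm on a random vector goes back at least to Dixon \cite{dixon}. The closest argument is that of Sankar, Spielman, and Teng \cite[Lemma~3.2 and Theorem~3.3]{sst}, who bound the inverse of a square Gaussian matrix on a fixed vector and then average. We borrow this plan. A fixed-vector estimate is paired with a net in \cite{sks} to treat rectangular matrices. What we add is a splitting of the target vector across the strata that lets the plan be applied directly to the error of DS-RP.

Section~\ref{sec:prelim} fixes the notation and recalls the theorem. Section~\ref{sec:method} describes the construction, Section~\ref{sec:analysis} derives the error bounds, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the proofs.

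%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Throughout, $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\subsection{Graph operator and target eigenspace}

Consider a connected graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. The matrix $T=\frac12(I+D^{-1/2}AD^{-1/2})$ has eigenvalues $1=\mu_1\geq\cdots\geq\mu_n\geq0$ and orthonormal eigenvectors $\bs u_1,\ldots,\bs u_n$. DS-RP works with $T_\perp=T-\bs u_1\bs u_1^\top$, in which the eigenvalue $\mu_1$ is replaced by $0$. Fix $k_\star\geq1$ such that $\gamma_\star=\mu_{k_\star+1}-\mu_{k_\star+2}>0$, and put
\[
    Z_\star=[\bs u_2,\ldots,\bs u_{k_\star+1}],
    \qquad
    \Sigma_\star=\diag(\mu_2,\ldots,\mu_{k_\star+1}).
\]
Then $T_\perp Z_\star=Z_\star\Sigma_\star$. The orthogonal complement of the target eigenspace $\range(Z_\star)$ is invariant under $T_\perp$, which has norm $\mu_{k_\star+2}$ there.

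\subsection{Stratified range finder}

The nodes are divided into $s$ strata of sizes $n_1,\ldots,n_s$ and numbered stratum by stratum. Stratum $j$ receives $\ell_j\geq1$ of the $\ell=\sum_j\ell_j$ sketch dimensions. DS-RP derives these choices from the degrees, but any choice made before the sketch is drawn is allowed below. The test matrix is block diagonal,
\[
    \Omega=\diag(\Omega_1,\ldots,\Omega_s),
    \qquad \Omega_j\in\R^{n_j\times\ell_j},
\]
where $\Omega_j$ has independent $\mathcal N(0,1/\ell_j)$ entries. After $q\geq 0$ steps of subspace iteration, the method holds a matrix $Q\in\R^{n\times\ell}$ with orthonormal columns whose range contains $\range(T_\perp^{2q+1}\Omega)$. With $\Pi=QQ^\top$, its error is
\[
    \dist(Z_\star,Q)=\norm{R},
    \qquad R=(I-\Pi)Z_\star\in\R^{n\times k_\star}.
\]

Let $V_j\in\R^{n_j\times k_\star}$ be the $j$th block of rows of $Z_\star$, and set
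\[
    W_j=V_j^\top V_j,
    \qquad
    \Phi=\lambda_{\min}\Biggl(\sum_{j=1}^s\frac{\ell_j}{n_j}W_j\Biggr),
    \qquad
    \kappa=\left(\frac{\mu_{k_\star+2}}{\mu_{k_\star+1}}\right)^{2q+1}.
\]
We have $\Phi>0$, because the $W_j$ are positive semidefinite and sum to $I$. In this notation, \cite[Theorem~4.1]{ehkj} asserts that, for $t>0$,
\begin{equation}\label{eq:source}
    4\bigl(\sqrt{k_\star}+t\bigr)^2\leq\ell_j\leq n_j\ \text{ for all } j
    \quad\Longrightarrow\quad
    \mathbb P\Bigl\{\dist(Z_\star,Q)>\frac{5\kappa}{\sqrt\Phi}\Bigr\}\leq2s\,e^{-t^2/2}.
\end{equation}

\subsection{Projection of a random unit vector}

Let $P$ be an orthogonal projector of rank $d\geq1$ on a Euclidean space of dimension $N$, and let $\bs\xi$ be uniformly distributed on the unit sphere of that space. For every integer $m\geq1$,
\begin{equation}\label{eq:moments}
    \E\norm{P\bs\xi}^{2m}=\prod_{i=0}^{m-1}\frac{d+2i}{N+2i},
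    \qquad\text{and, if } d>2m,\qquad
    \E\norm{P\bs\xi}^{-2m}=\prod_{i=1}^{m}\frac{N-2i}{d-2i}.
\end{equation}
These are the usual moments of a beta variable. To verify them, write a standard Gaussian vector as $\bs g=\norm{\bs g}\,\bs\xi$, with independent factors. Then $\E\norm{P\bs\xi}^{2a}=\E\norm{P\bs g}^{2a}/\E\norm{\bs g}^{2a}$. Now take $a=\pm m$ in the gamma integral $\E(\chi_d^2)^a=2^a\,\Gamma(d/2+a)/\Gamma(d/2)$, which is valid for $a>-d/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stratum-wise approximation of a target vector}\label{sec:method}

To approximate a vector $Z_\star\bs x$, we look for a short vector in $\range(\Omega)$ with a prescribed component in the target eigenspace. The iteration then damps the remaining component, as in the classical convergence proof for subspace iteration \cite[Chapter~5]{saad}. Since $\Omega$ is block diagonal, this vector can be chosen separately on each stratum. The two results of this section are proved in Appendix~\ref{app:method}.

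\subsection{Splitting across the strata}

We call $\bs y\in\R^{n_j}$ a \emph{representative} of $\bs v\in\range(V_j)$ if
\[
    \bs y\in\range(\Omega_j)
    \qquad\text{and}\qquad
    V_j^\top\bs y=V_j^\top\bs v .
\]
Thus $\bs y$ is available in the local sketch and has the same inner products as $\bs v$ with the target eigenvectors.

\begin{proposition}\label{prop:split}
Let $\alpha_1,\ldots,\alpha_s\geq0$ satisfy $\varphi:=\lambda_{\min}(\sum_j\alpha_jW_j)>0$. For every unit vector $\bs x\in\R^{k_\star}$, there are vectors $\bs v_j\in\range(V_j)$, not depending on $\Omega$, such that
\[
    \sum_{j=1}^s\alpha_j\norm{\bs v_j}^2\leq\frac1\varphi
    \qquad\text{and}\qquad
    \norm{R\bs x}^2\leq\kappa^2\sum_{j=1}^s\alpha_j^2\norm{\bs y_j}^2
\]
whenever $\bs y_j$ is a representative of $\bs v_j$ for each $j$ with $\alpha_j>0$.
\end{proposition}

The two sums match if passing from $\bs v_j$ to $\bs y_j$ multiplies the squared length by about $1/\alpha_j$.

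\subsection{Short representatives}

For a Gaussian block, this factor is of order $n_j/\ell_j$, which explains the weights in $\Phi$.

\begin{lemma}\label{lem:rep}
Let $m\geq k_\star$ be an integer with $4m\leq\ell_j\leq n_j$. Every nonrandom $\bs v\in\range(V_j)$ has, almost surely, a representative $\bs y$, which can be chosen so that
\[
    \bigl(\E\norm{\bs y}^{2m}\bigr)^{1/m}\leq\frac{4n_j}{\ell_j}\,\norm{\bs v}^2 .
\]
\end{lemma}

The representative is a rescaled orthogonal projection of $\bs v$, so its moments can be read off from \eqref{eq:moments}. This is a geometric form of a classical fact: the diagonal entries of an inverse beta matrix are reciprocals of scalar beta variables \cite{mitra}. The mean of such an inverse was recently used to analyze sketched least squares \cite{ew}. Our proof does not rely on these results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the stratified range finder}\label{sec:analysis}

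We now pass from one target vector to the whole eigenspace. Appendix~\ref{app:analysis} contains the proofs.

\subsection{Range capture from a single moment}

\begin{theorem}\label{thm:main}
Let $t>0$. If $4(k_\star+t^2)\leq\ell_j\leq n_j$ for every stratum $j$, then
\[
    \mathbb P\Biggl\{\dist(Z_\star,Q)>4\left(\frac{\mu_{k_\star+2}}{\mu_{k_\star+1}}\right)^{2q+1}\frac1{\sqrt\Phi}\Biggr\}\leq2^{-t^2}.
\]
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:source} for all values of the parameters, since
\[
    k_\star+t^2\leq\bigl(\sqrt{k_\star}+t\bigr)^2,
    \qquad 4<5,
    \qquad 2^{-t^2}\leq e^{-t^2/2}.
\]

The proof has two steps. First, the results of Section~\ref{sec:method} bound the $L^{2m}$ norm of $\norm{R\bs x}$ by $2\kappa/\sqrt\Phi$ for each unit vector $\bs x$. The strata are combined by the triangle inequality, so their number does not appear, and their sketches need not even be independent of one another. Second, averaging over $\bs x$ turns $\norm{R\bs x}$ into $\norm R$. Because $R$ has only $k_\star\leq m$ columns, this costs at most a factor of $2$.

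This order of the steps is what removes the random matrix theory. The proof in \cite{ehkj} passes to matrix norms at the outset. It must then bound a smallest singular value from below, and it must bound $\norm{\Omega_j}$, a maximum over all $\ell_j$ sketch directions. Here the stratum sketches are only ever tested on a fixed vector.

Two supplements to \eqref{eq:source} appear in the appendix of \cite{ehkj}, and Appendix~\ref{app:variants} recovers both. The first replaces the sine of the angle by its tangent, and Theorem~\ref{thm:main} holds in this form by the same proof. The second is the intermediate estimate \cite[Theorem~B.3]{ehkj}, whose weights are built from the Davidson--Szarek constants. It follows in a few lines from Proposition~\ref{prop:split}, but for this variant we do use the estimates of \cite{ds}.

\subsection{Consequence for the spectral embedding}

For $k_\star\leq k\leq\ell$, DS-RP returns $U_k=Q\widetilde U_k$, where $\widetilde U_k$ holds orthonormal eigenvectors for the $k$ largest eigenvalues of $Q^\top T_\perp Q$. Theorem~\ref{thm:main} sharpens \cite[Corollary~4.4]{ehkj} as follows.

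\begin{corollary}\label{cor:ritz}
In the setting of Theorem~\ref{thm:main}, the inequality
\[
    \norm{(I-U_kU_k^\top)Z_\star}\leq\sqrt{1+\frac{\mu_2^2}{4\gamma_\star^2}}\;\frac{4\kappa}{\sqrt\Phi}
\]
fails with probability at most $2^{-t^2}$. Moreover, some $O\in\R^{k\times k_\star}$ with $O^\top O=I$ satisfies
\[
    \norm{U_kO-Z_\star}_F\leq\sqrt{2k_\star}\,\norm{(I-U_kU_k^\top)Z_\star}.
\]
\end{corollary}

The deterministic step from $Q$ to $U_k$ is \cite[Theorem~4.3]{ehkj}; see \cite{knyazev,stewart} for earlier bounds of this kind. To keep the paper self-contained, we reprove it by the standard device of testing on a pair of singular vectors, which avoids the matrix exponential integral used in \cite{ehkj}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The range-capture bound for DS-RP follows from the moments of the projection of a random unit vector. A negative moment controls the cost of representing one vector on one stratum, and a positive moment controls the cost of passing from one vector to the eigenspace. The argument also shows that the factor $s$ in the original failure probability is unnecessary.

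We have not tried to optimize the constant $4$. The CountSketch variant, left open in \cite{ehkj}, is not covered either. Proposition~\ref{prop:split} holds for arbitrary blocks, so what is missing there is a substitute for Lemma~\ref{lem:rep} that does not rely on rotational invariance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proofs for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Put $p=2q+1$, $M=\sum_j\alpha_jW_j$, and $\bs b=\mu_{k_\star+1}^{p}\Sigma_\star^{-p}\bs x$, so that $\norm{\bs b}\leq1$. The vectors $\bs v_j=V_jM^{-1}\bs b$ satisfy
\[
    \sum_j\alpha_jV_j^\top\bs v_j=\bs b,
    \qquad
    \sum_j\alpha_j\norm{\bs v_j}^2=\bs b^\top M^{-1}\bs b\leq\frac1\varphi .
\]
Stack $\alpha_1\bs y_1,\ldots,\alpha_s\bs y_s$ into a vector $\bs y\in\range(\Omega)$. The first identity gives $Z_\star^\top\bs y=\bs b$, that is, $\bs y=Z_\star\bs b+\bs y'$ with $\bs y'\perp\range(Z_\star)$. Hence $\range(Q)$ contains the vector
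\begin{equation}\label{eq:witness}
    \mu_{k_\star+1}^{-p}T_\perp^p\bs y=Z_\star\bs x+\bs e,
    \qquad
    \bs e=\mu_{k_\star+1}^{-p}T_\perp^p\bs y'\perp\range(Z_\star),
    \qquad
    \norm{\bs e}\leq\kappa\norm{\bs y}.
\end{equation}
As $\norm{R\bs x}$ is the distance from $Z_\star\bs x$ to $\range(Q)$, we get $\norm{R\bs x}^2\leq\norm{\bs e}^2\leq\kappa^2\sum_j\alpha_j^2\norm{\bs y_j}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The zero vector represents itself, so we may assume that $\norm{\bs v}=1$. The orthogonal sum $H=\spn(\bs v)\oplus\ker(V_j^\top)$ has codimension $\rank(V_j)-1<m$ in $\R^{n_j}$. Let $P$ be the orthogonal projector of $H$ onto $H\cap\range(\Omega_j)$. Almost surely $\rank(\Omega_j)=\ell_j$, and then $d=\rank(P)$ satisfies
\[
    d-2m>\ell_j-3m\geq\ell_j/4 .
\]

An orthogonal transformation of $H$, extended by the identity on $H^\perp$, preserves the law of $\Omega_j$ and hence that of $H\cap\range(\Omega_j)$. The law of $\norm{P\bs h}$ is therefore the same for all unit vectors $\bs h\in H$. So we may replace $\bs v$ by a uniform unit vector $\bs\xi\in H$ that is independent of $\Omega_j$. Conditioning on $\Omega_j$ and using the second formula in \eqref{eq:moments} with $N=\dim H\leq n_j$, we find
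\[
    \E\norm{P\bs v}^{-2m}=\E\norm{P\bs\xi}^{-2m}\leq(4n_j/\ell_j)^m .
\]

In particular, $P\bs v\neq0$ almost surely. Set $\bs y=P\bs v/\norm{P\bs v}^2\in H\cap\range(\Omega_j)$. Since $\bs y\in H$ and $\bs v^\top\bs y=1$, we have $\bs y-\bs v\in\ker(V_j^\top)$. Thus $\bs y$ represents $\bs v$, and $\norm{\bs y}=\norm{P\bs v}^{-1}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Range capture}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=k_\star+\lfloor t^2\rfloor$, so that $4m\leq\ell_j$ for all $j$, and fix a unit vector $\bs x\in\R^{k_\star}$. Apply Proposition~\ref{prop:split} with $\alpha_j=\ell_j/n_j$ and the representatives from Lemma~\ref{lem:rep}. By the triangle inequality in $L^m$,
\begin{equation}\label{eq:fixed}
    \bigl(\E\norm{R\bs x}^{2m}\bigr)^{1/m}
    \leq\kappa^2\sum_j\alpha_j^2\bigl(\E\norm{\bs y_j}^{2m}\bigr)^{1/m}
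    \leq4\kappa^2\sum_j\alpha_j\norm{\bs v_j}^2
    \leq\frac{4\kappa^2}{\Phi}.
\end{equation}

Now let $\bs\xi$ be a uniform unit vector in $\R^{k_\star}$, independent of $R$. If $\bs a$ is a leading unit right singular vector of $R$, then $\norm{R\bs\xi}\geq\norm R\,|\bs a^\top\bs\xi|$. For fixed $R$, the first formula in \eqref{eq:moments} with $d=1$ gives
\[
    \E_{\bs\xi}|\bs a^\top\bs\xi|^{2m}
    =\prod_{i=0}^{m-1}\frac{1+2i}{k_\star+2i}
    \geq\prod_{i=0}^{m-1}\frac{1+i}{k_\star+i}
    =\binom{k_\star+m-1}{m}^{-1}
    \geq2^{-(k_\star+m-1)} .
\]
By Fubini's theorem and \eqref{eq:fixed},
\[
    \E\norm R^{2m}\leq2^{k_\star+m-1}\,\E\norm{R\bs\xi}^{2m}\leq2^{k_\star+m-1}\bigl(4\kappa^2/\Phi\bigr)^m .
\]
If $\kappa=0$, then $R=0$ almost surely. Otherwise, Markov's inequality yields
\[
    \mathbb P\bigl\{\norm R^2>16\kappa^2/\Phi\bigr\}
    \leq2^{k_\star+m-1}\,4^{-m}
    =2^{-\lfloor t^2\rfloor-1}
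    \leq2^{-t^2}. \qedhere
\]
\end{proof}

This completes the proof of \eqref{eq:source}. The remaining two subsections concern the supplements and the corollary.

\subsection{Two variants}\label{app:variants}

\paragraph{The tangent.}
Assume the hypothesis of Theorem~\ref{thm:main}. Applying \eqref{eq:witness} to the vectors of an orthonormal basis of $\R^{k_\star}$ shows that $Z_\star^\top Q$ has full row rank almost surely. The eigenvalues of $Z_\star^\top\Pi Z_\star$ are the squared cosines of the principal angles, so the norm of
\[
    \widehat R=\bigl((Z_\star^\top\Pi Z_\star)^{-1}-I\bigr)^{1/2}
\]
is the tangent of the largest one. For a unit vector $\bs x$, the shortest $\bs w\in\range(Q)$ with $Z_\star^\top\bs w=\bs x$ has squared length $\bs x^\top(Z_\star^\top\Pi Z_\star)^{-1}\bs x=1+\norm{\widehat R\bs x}^2$. The vector \eqref{eq:witness} meets the same constraints and has squared length $1+\norm{\bs e}^2$. Hence $\norm{\widehat R\bs x}\leq\norm{\bs e}$, and the proof of Theorem~\ref{thm:main} applies with $\widehat R$ in place of $R$.

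\paragraph{The intermediate estimate of \cite{ehkj}.}
Let $t>0$, and let the $\ell_j$ be arbitrary. Put $k_j=\rank(V_j)$ and
\[
    \alpha_j=\Biggl(\frac{\max\{\sqrt{\ell_j}-\sqrt{k_j}-t,\,0\}}{\sqrt{n_j}+\sqrt{\ell_j}+t}\Biggr)^2,
\]
and suppose that $\varphi=\lambda_{\min}(\sum_j\alpha_jW_j)>0$. The claim of \cite[Theorem~B.3]{ehkj} is that $\norm R\leq\kappa/\sqrt\varphi$ outside an event of probability at most $2s\,e^{-t^2/2}$.

By \cite[Theorem~II.13]{ds}, for an $a\times b$ standard Gaussian matrix $G$ with $a\leq b$, each of the events $\norm G>\sqrt b+\sqrt a+t$ and $\sigma_{\min}(G)<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$. Consider the strata with $\alpha_j>0$ and $k_j\geq1$, and take $\bs y_j=0$ on the others. Let $G_j=\sqrt{\ell_j}\,\Omega_j$, and let the columns of $B_j$ be an orthonormal basis of $\range(V_j)$. As in \cite{ehkj}, we discard the first event for $G_j$ (or its transpose) and the second for $B_j^\top G_j$. Then every $\bs v_j\in\range(V_j)$ has the representative
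\[
    \bs y_j=G_j(B_j^\top G_j)^\dagger B_j^\top\bs v_j,
    \qquad
    \norm{\bs y_j}^2\leq\norm{\bs v_j}^2/\alpha_j ,
\]
where $\dagger$ denotes the pseudoinverse. Proposition~\ref{prop:split} now gives $\norm{R\bs x}^2\leq\kappa^2/\varphi$ for all unit vectors $\bs x$ at once, which is the claim.

\subsection{Spectral embedding}

\begin{proof}[Proof of Corollary~\ref{cor:ritz}]
For $k=\ell$, the first assertion follows directly from Theorem~\ref{thm:main}. For $k<\ell$, let $U_c$ hold the remaining Ritz vectors, let $\Theta=U_c^\top T_\perp U_c$, and put $X=U_c^\top Z_\star$. Then
\[
    (I-U_kU_k^\top)Z_\star=R+U_cX,
\]
and the two terms have orthogonal ranges. By Theorem~\ref{thm:main}, it thus suffices to prove that $\gamma_\star\norm X\leq\frac{\mu_2}2\norm R$.

The Ritz vectors satisfy $U_c^\top T_\perp\Pi=\Theta U_c^\top$, and $U_c^\top R=0$. Therefore
\[
    X\Sigma_\star-\Theta X=U_c^\top T_\perp R=U_c^\top\bigl(T_\perp-\tfrac{\mu_2}2I\bigr)R .
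\]
This matrix has norm at most $\frac{\mu_2}2\norm R$, because the spectrum of $T_\perp$ lies in $[0,\mu_2]$. Choose unit vectors with $X\bs a=\norm X\,\bs c$ and $X^\top\bs c=\norm X\,\bs a$. Since $k\geq k_\star$, Cauchy interlacing gives $\bs c^\top\Theta\bs c\leq\mu_{k_\star+2}$, and so
\[
    \frac{\mu_2}2\norm R
    \geq\bs c^\top(X\Sigma_\star-\Theta X)\bs a
    =\norm X\bigl(\bs a^\top\Sigma_\star\bs a-\bs c^\top\Theta\bs c\bigr)
    \geq\gamma_\star\norm X .
\]

The second assertion is the usual Procrustes estimate, proved as in \cite{ehkj}. Take a thin singular value decomposition $U_k^\top Z_\star=O_1\diag(\sigma_i)\,O_2^\top$, where $0\leq\sigma_i\leq1$, and set $O=O_1O_2^\top$. Then
\[
    \norm{U_kO-Z_\star}_F^2=2\sum_{i=1}^{k_\star}(1-\sigma_i)
    \leq2k_\star\max_i(1-\sigma_i^2)
    =2k_\star\norm{(I-U_kU_k^\top)Z_\star}^2 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

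\bibitem{ds}
K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, Amsterdam, 2001, pp.~317--366.

\bibitem{dixon}
J.~D. Dixon, \emph{Estimating extremal eigenvalues and condition numbers of matrices}, SIAM J. Numer. Anal., 20 (1983), pp.~812--814.

\bibitem{dmn}
Y.~Dong, P.-G. Martinsson, and Y.~Nakatsukasa, \emph{Efficient bounds and estimates for canonical angles in randomized subspace approximations}, arXiv:2211.04676, 2022.

\bibitem{ehkj}
J.~Eom, Y.~Hwang, E.~Kim, and Y.~Jang, \emph{Degree-stratified randomized projection for spectral clustering}, arXiv:2611.27123, 2026.

\bibitem{ew}
E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

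\bibitem{knyazev}
A.~V. Knyazev, \emph{New estimates for Ritz vectors}, Math. Comp., 66 (1997), pp.~985--995.

\bibitem{mitra}
S.~K. Mitra, \emph{A density-free approach to the matrix variate beta distribution}, Sankhy\=a Ser.~A, 32 (1970), pp.~81--88.

\bibitem{saad}
Y.~Saad, \emph{Numerical Methods for Large Eigenvalue Problems}, revised ed., SIAM, Philadelphia, 2011.

\bibitem{saibaba}
A.~K. Saibaba, \emph{Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~23--48.

\bibitem{sst}
A.~Sankar, D.~A. Spielman, and S.-H. Teng, \emph{Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~446--476.

\bibitem{sks}
P.~Sarkar, K.~Khare, and S.~Srivastava, \emph{Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations}, arXiv:2602.21487, 2026.

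\bibitem{sdr}
R.~S. Srinivasa, M.~A. Davenport, and J.~Romberg, \emph{Localized sketching for matrix multiplication and ridge regression}, arXiv:2003.09097, 2020.

\bibitem{stewart}
G.~W. Stewart, \emph{A generalization of Saad's theorem on Rayleigh--Ritz approximations}, Linear Algebra Appl., 327 (2001), pp.~115--119.

\bibitem{luxburg}
U.~von Luxburg, \emph{A tutorial on spectral clustering}, Stat. Comput., 17 (2007), pp.~395--416.

\bibitem{wt}
C.~Wang and A.~Townsend, \emph{Beyond singular value gaps in randomized subspace approximation}, arXiv:2603.01191, 2026.

\end{thebibliography}

\end{document}
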